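# On a short proof of the description of the B-differential of the minimum of two affine vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $H$ be the componentwise minimum of two affine maps from $\mathbb R^n$ to $\mathbb R^m$, and let $x$ be a point at which $p\ge1$ components of $H$ are nondifferentiable. Dussault, Gilbert and Plaquevent-Jourdain have described the B-differential of $H$ at $x$ through an $n\times p$ matrix $V$ of gradient differences. Its elements correspond to the sign vectors that cover no signed circuit of $V$. Their number is given by Winder's formula, and it reaches Schläfli's upper bound exactly when the columns of $V$ are in general position. We prove these statements, for $V$ of any rank and with possibly colinear columns, by analyzing one game in which two players choose $p$ signs in order. The proof is self-contained. It uses no theorem of the alternative, no perturbation of $V$ and no deletion-restriction recurrence.

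**Keywords** B-differential · broken circuit · general position · Gordan's alternative · hyperplane arrangement · order shattering · stem vector · Winder's formula.

**Mathematics Subject Classification (2020)** 05B35 · 49J52 · 52C35 · 90C33.

## 1 Introduction

For a function $H:\mathbb R^n\to\mathbb R^m$, the *B-differential* $\partial_BH(x)$ consists of the limits of the Jacobians $H'(x_k)$ along the sequences $x_k\to x$ of points where $H$ is differentiable. This note is concerned with

$$H(x)=\min(Ax+a,\,Bx+b),\tag{1.1}$$

where $A,B\in\mathbb R^{m\times n}$, $a,b\in\mathbb R^m$, and the minimum is taken row by row. The zeros of $H$ solve a linear complementarity problem, and $\partial_BH(x)$ supplies the matrices used by nonsmooth Newton methods [10].

Dussault, Gilbert and Plaquevent-Jourdain [4] identify $\partial_BH(x)$ with the set of chambers of a central hyperplane arrangement. They characterize its elements by means of *stem vectors*, and give a sharp bound on their number together with its equality case. Their paper does not label any one statement as its main theorem. Theorem 4.1 below therefore gathers these results, with no additional assumption: they are propositions 3.3, 3.9 and 4.10 and formula (4.5) of [4]. The algorithms of [4] are not revisited.

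In [4], the stem vector characterization is derived from Gordan's alternative [7] by analyzing a minimal infeasible subsystem. The bound is derived from Winder's count in general position [17], a semicontinuity property and two perturbation arguments. A shorter route is classical, but it still consists of two separate proofs.

- The characterization follows from Gordan's alternative and the decomposition of a null vector into elementary vectors of compatible signs [12].
- The count follows from the deletion-restriction recurrence [13, 2, 17, 18]. For the equality case, one follows general position through the recurrence, or passes through the characteristic polynomial and the broken circuit theorem [16, 14].

Here one argument does both jobs. Two players choose the signs $s_1,\dots,s_p$ in this order. Any set $F$ of sign vectors can be enforced by the first player for exactly $|F|$ of the $2^p$ ways of sharing out the moves. Two explicit strategies show that the same sharings work for the set of chambers and for the set of sign vectors covering no stem vector. The first set is contained in the second, so the two are equal, and they have been counted at the same time.

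Several ingredients are borrowed. The counting lemma is a quantifier form of the order shattering identity of Anstee, Rónyai and Sali [1], and a game interpretation of it is due to Felszeghy, Ráth and Rónyai [5]. Shattering was applied to arrangements in [6] and [9; chapter 8]. For graphs, the unordered version gives inequalities that are usually strict [8; theorem 11]. That chambers are counted by the sets without broken circuit is classical [16, 18, 14]. The closest algebraic relative of our argument is the basis of the Varchenko–Gel'fand ring indexed by these sets [15, 3], whose treatment in [3] calls on Gordan's theorem. The contribution of this note is the direct solution of the game (proposition 3.2) and its use to obtain the characterization and the count together. We are not aware of an earlier proof along these lines.

Section 2 sets the definitions and proves the counting lemma. Section 3 translates the problem into sign vectors and solves the game. Section 4 states and proves the theorem, then treats some particular configurations. No result from the literature is used in the proofs.

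*Notation.* We write $[i:j]:=\{i,\dots,j\}$, $|S|$ for the cardinal of a set $S$, and $\operatorname{vect}$ for the linear span, with $\operatorname{vect}\varnothing=\{0\}$. Row $i$ of a matrix $M$ is $M_{i,:}$, its submatrix with columns in $I$ is $M_{:,I}$, and the dimension of its null space is $\operatorname{null}(M)$. The function $\operatorname{sgn}$ is applied componentwise, and only to nonzero numbers.

## 2 Background

Fix $x\in\mathbb R^n$. Number the rows so that the indices $i$ satisfying

$$(Ax+a)_i=(Bx+b)_i\qquad\text{and}\qquad A_{i,:}\ne B_{i,:}$$

form the interval $[1:p]$. If $p=0$, then $H$ is affine near $x$ and $\partial_BH(x)$ is a singleton. We assume from now on that $p\ge1$, and set

$$v_i:=(B_{i,:}-A_{i,:})^{\mathsf T}\neq0,\qquad V:=(v_1\ \cdots\ v_p),\qquad r:=\operatorname{rank}(V).$$

A set of indices is *independent* if the corresponding columns of $V$ are linearly independent. The columns are in *general position* if $\operatorname{rank}(V_{:,I})=\min(|I|,r)$ for all $I\subseteq[1:p]$. Equivalently, every set of at most $r$ indices is independent.

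**Definition 2.1 (stem vector [4])** A *circuit* is a minimal dependent set $C\subseteq[1:p]$. In a nontrivial relation $\sum_{i\in C}\alpha_iv_i=0$ on a circuit, no coefficient vanishes, and $\operatorname{sgn}(\alpha)\in\{\pm1\}^C$ is called a *stem vector*. A vector $s\in\{\pm1\}^p$ *covers* this stem vector if $s_C=\operatorname{sgn}(\alpha)$. □

The next definition and lemma do not involve $V$.

**Definition 2.2 (sign game)** Let $F\subseteq\{\pm1\}^p$ and $I\subseteq[1:p]$. The signs $s_1,\dots,s_p$ are chosen in this order, in full view of two players. The *dual player* chooses $s_k$ if $k\in I$, and the *primal player* chooses it otherwise. We denote by $\mathcal W(F)$ the collection of the sets $I$ for which the primal player can force $s\in F$. In other words, $I\in\mathcal W(F)$ means that

$$Q_1s_1\ Q_2s_2\ \cdots\ Q_ps_p:\quad s\in F,$$

where $Q_k$ is $\forall$ if $k\in I$ and is $\exists$ otherwise. □

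**Lemma 2.3 (counting lemma [1])** *For every $F\subseteq\{\pm1\}^p$, one has $|\mathcal W(F)|=|F|$.*

*Proof* We use induction on the number of signs. With no sign to choose, both sides are $0$ or both are $1$. Otherwise, let $F_\pm:=\{(s_2,\dots,s_p):(\pm1,s_2,\dots,s_p)\in F\}$, and let $\mathcal W_\pm:=\mathcal W(F_\pm)$, which are collections of subsets of $[2:p]$. For $I\subseteq[2:p]$, reading the first quantifier gives

$$I\in\mathcal W(F)\iff I\in\mathcal W_+\cup\mathcal W_-,\qquad I\cup\{1\}\in\mathcal W(F)\iff I\in\mathcal W_+\cap\mathcal W_-.$$

Hence $|\mathcal W(F)|=|\mathcal W_+|+|\mathcal W_-|=|F_+|+|F_-|=|F|$. □

## 3 Equivalent problems

### 3.1 Feasible sign vectors

Define

$$\mathcal S:=\{s\in\{\pm1\}^p:\ \text{some } d\in\mathbb R^n \text{ satisfies } s_iv_i^{\mathsf T}d>0\text{ for all } i\in[1:p]\}.$$

With $s\in\{\pm1\}^p$, associate the $m\times n$ matrix $J(s)$ whose rows are as follows.

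- For $i\le p$, row $i$ is $A_{i,:}$ if $s_i=+1$, and $B_{i,:}$ if $s_i=-1$.
- For $i>p$, row $i$ is $A_{i,:}$ if $(Ax+a)_i\le(Bx+b)_i$, and $B_{i,:}$ otherwise.

The following reduction is that of [4; proposition 3.3].

**Proposition 3.1 (Jacobians and sign vectors)** *The map $s\mapsto J(s)$ is a bijection from $\mathcal S$ onto $\partial_BH(x)$.*

*Proof* The map is injective because $A_{i,:}\ne B_{i,:}$ for $i\le p$. The components $H_i$ with $i>p$ are affine near $x$, while

$$H_i(x+d)=H_i(x)+A_{i,:}d+\min(0,v_i^{\mathsf T}d)\qquad\text{for } i\le p.$$

So, for small $d$, $H$ is differentiable at $x+d$ exactly when no $v_i^{\mathsf T}d$ vanishes, and then $H'(x+d)=J(\operatorname{sgn}(V^{\mathsf T}d))$. Scaling $d$ by a positive factor does not change these signs. Therefore the set of values of $H'$ on every sufficiently small ball centered at $x$ is $J(\mathcal S)$. This set is finite, so it equals $\partial_BH(x)$. □

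### 3.2 Solution of the sign game

We compare $\mathcal S$ with

$$\mathcal T:=\{s\in\{\pm1\}^p:\ s\text{ covers no stem vector}\}.$$

One inclusion is immediate:

$$\mathcal S\subseteq\mathcal T.\tag{3.1}$$

Indeed, if $s$ covers $\operatorname{sgn}(\alpha)$, then $\sum_{i\in C}|\alpha_i|\,s_iv_i^{\mathsf T}d=\sum_{i\in C}\alpha_iv_i^{\mathsf T}d=0$ for every $d$, so the numbers $s_iv_i^{\mathsf T}d$ cannot all be positive.

The winner of the game is determined by the collection

$$\mathcal N:=\bigl\{I\subseteq[1:p]:\ v_k\notin\operatorname{vect}\{v_i:i\in I,\ i>k\}\text{ for all }k\in[1:p]\bigr\}.\tag{3.2}$$

Note that $k$ ranges over all the indices, whether or not they belong to $I$. In matroid language, $\mathcal N$ consists of the sets containing no broken circuit.

**Proposition 3.2 (winning sets)** *One has $\mathcal W(\mathcal S)=\mathcal W(\mathcal T)=\mathcal N$.*

*Proof* By (3.1), $\mathcal W(\mathcal S)\subseteq\mathcal W(\mathcal T)$. Two more inclusions close the loop.

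[$\mathcal N\subseteq\mathcal W(\mathcal S)$] Let $I\in\mathcal N$. The primal player maintains a direction $d$, initially zero, such that after move $k$

$$s_iv_i^{\mathsf T}d>0\ \text{ for all } i\le k,\qquad v_i^{\mathsf T}d=0\ \text{ for all } i\in I \text{ with } i>k.\tag{3.3}$$

Suppose that this holds after move $k-1$.

- If $v_k^{\mathsf T}d\neq0$, then $k\notin I$. The primal player chooses $s_k:=\operatorname{sgn}(v_k^{\mathsf T}d)$ and keeps $d$.
- If $v_k^{\mathsf T}d=0$, let $s_k$ be any sign, chosen by either player. By (3.2), there is a vector $u$ with $v_k^{\mathsf T}u=1$ and $v_i^{\mathsf T}u=0$ for all $i\in I$ with $i>k$. Replace $d$ by $d+\varepsilon s_ku$, with $\varepsilon>0$ small enough to preserve the $k-1$ earlier strict inequalities.

In both cases (3.3) holds after move $k$. After move $p$, it says that $s\in\mathcal S$.

[$\mathcal W(\mathcal T)\subseteq\mathcal N$] Let $I\notin\mathcal N$. Choose $k$ violating the condition in (3.2), and a minimal set $K\subseteq\{i\in I:i>k\}$ such that $v_k\in\operatorname{vect}\{v_i:i\in K\}$. By minimality, $K$ is independent and

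$$v_k+\sum_{i\in K}\alpha_iv_i=0,\qquad\text{with all }\alpha_i\ne0.$$

Every relation on $C:=\{k\}\cup K$ is a multiple of this one, so $C$ is a circuit. The dual player waits until $s_k$ is known, and then chooses $s_i:=s_k\operatorname{sgn}(\alpha_i)$ for each $i\in K$. With $\alpha_k:=1$, the resulting $s$ covers the stem vector $\operatorname{sgn}(s_k\alpha)$, whatever the other moves. Hence $I\notin\mathcal W(\mathcal T)$. □

The step from $d$ to $d\pm\varepsilon u$ is the usual way of splitting a chamber in incremental enumeration; see [11] and [4; proposition 4.6]. The second condition in (3.3) makes it available at every move of the dual player.

## 4 Description of the B-differential

### 4.1 Elements and cardinal

**Theorem 4.1 (description of $\partial_BH(x)$)** *Let $H$ be given by (1.1), let $x\in\mathbb R^n$ be such that $p\ge1$, and let $V$ and $r$ be as in section 2.*

1) *The map $s\mapsto J(s)$ is a bijection from $\mathcal S$ onto $\partial_BH(x)$.*

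2) *A vector $s\in\{\pm1\}^p$ is in $\mathcal S$ if and only if it covers no stem vector.*

3) *With the convention $\operatorname{null}(V_{:,\varnothing})=0$, one has*

$$|\partial_BH(x)|=|\mathcal N|=\sum_{I\subseteq[1:p]}(-1)^{\operatorname{null}(V_{:,I})}.\tag{4.1}$$

4) *One has*

$$|\partial_BH(x)|\le2\sum_{i=0}^{r-1}\binom{p-1}{i},\tag{4.2}$$

*with equality if and only if the columns of $V$ are in general position.*

*Proof* 1) This is proposition 3.1.

2) Lemma 2.3 and proposition 3.2 give $|\mathcal S|=|\mathcal N|=|\mathcal T|$. With (3.1), this forces $\mathcal S=\mathcal T$.

3) The first equality has just been obtained. Every $I\in\mathcal N$ is independent, since the smallest index occurring in a nontrivial relation on $I$ would violate (3.2). So each $I\in\mathcal N$ contributes $+1$ to the sum.

The other terms cancel by Whitney's pairing [16]. For $I\notin\mathcal N$, take the largest $k$ violating (3.2), and add $k$ to $I$ or remove it from $I$. The elements larger than $k$ are unchanged, so the new set has the same largest violating index, and the operation is an involution. It preserves the rank and changes $|I|$ by one. Hence it reverses the parity of the nullity.

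4) The condition in (3.2) does not depend on whether $1\in I$. Therefore $|\mathcal N|=2|\mathcal N_0|$, where $\mathcal N_0:=\{I\in\mathcal N:1\notin I\}$. If $I\in\mathcal N_0$, then $I\cup\{1\}$ is in $\mathcal N$, hence is independent. Consequently

$$\mathcal N_0\subseteq\mathcal P:=\{I\subseteq[2:p]:|I|\le r-1\}.$$

This proves (4.2), and shows that equality holds if and only if $\mathcal P\subseteq\mathcal N$.

Suppose that the columns are in general position, and let $I\in\mathcal P$. For every $k$, the set $\{k\}\cup\{i\in I:i>k\}$ has at most $r$ elements, so it is independent. Hence $I\in\mathcal N$.

Suppose that they are not. Then some nontrivial relation among the columns has at most $r$ nonzero coefficients. Let $k$ be the smallest of their indices and $I$ the set of the others. Then $I\in\mathcal P$, and $k$ shows that $I\notin\mathcal N$. □

### 4.2 Particular configurations

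The extreme cases studied in [4; propositions 4.2, 4.7, 4.12 and 4.13] can also be read off $\mathcal N$.

**Corollary 4.2 (completeness, lower bound, fan)** *Under the assumptions of theorem 4.1, the following hold.*

1) *$|\partial_BH(x)|=2^p$ if and only if $V$ is injective.*

2) *If no two columns of $V$ are colinear, then $|\partial_BH(x)|\ge2^r+2(p-r)$.*

3) *If no two columns of $V$ are colinear and $p\ge2$, then $|\partial_BH(x)|=2p$ if and only if $r=2$.*

*Proof* 1) If $V$ is injective, every $I$ satisfies (3.2). Conversely, if $[1:p]\in\mathcal N$, this set is independent.

2) Renumber the columns so that $[1:r]$ is independent. Then $\mathcal N$ contains the $2^r$ subsets of $[1:r]$. By non-colinearity, it also contains $\{j\}$ and $\{1,j\}$ for every $j>r$.

3) Here $r\ge2$. If $r=2$, the bound in point 2 and the bound (4.2) both equal $2p$. If $r\ge3$, then $2^r+2(p-r)>2p$. □

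The non-colinearity assumption in point 2 is absent from proposition 4.7 of the March 2023 version of [4], but it is needed. If $p=2$ and $v_1=v_2$, then $r=1$ and $|\partial_BH(x)|=2<4$.

## 5 Discussion

Beyond the reduction to sign vectors, the proof consists of the identity $|X\cup Y|+|X\cap Y|=|X|+|Y|$ and one strategy for each player. The matrix $V$ stays fixed throughout, so the rank drops and repeated hyperplanes that arise under deletion and restriction never need to be handled.

For the inequality (4.2) taken alone, the classical recurrence is about as short. The saving concerns the theorem as a whole. The equality case reduces to the inclusion $\mathcal P\subseteq\mathcal N$, and the stem vector characterization, which otherwise requires its own duality proof, reduces to comparing two cardinals.

Gordan's alternative is itself a consequence of the argument. Applied to $s=(1,\dots,1)$, point 2 of theorem 4.1 says that either $V^{\mathsf T}d>0$ has a solution or some nontrivial nonnegative combination of the columns of $V$ vanishes.
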